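\documentclass[10pt, a4paper]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem*{exm}{Example}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{On the polytopes of extendible partially and Markov exchangeable binary laws: short proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In [Di Cecco, arXiv:0908.4158] the partially exchangeable binary laws
that extend to given finite group sizes are described as a polytope,
whose vertices and a family of edges are identified by induction on
the sizes. We obtain these vertices and edges at once from a single
quadratic polynomial, for any number of groups, provided that no group
of size one is lengthened. This proviso, missing from the original
statement, is necessary, and the remaining cases reduce to it. We also
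derive the finite extendibility criterion for Markov exchangeable
binary sequences by counting runs.
\end{abstract}

\section{\large Introduction}

An exchangeable sequence of finite length is called extendible when
its law is that of the beginning of a longer exchangeable sequence.
For binary variables the question goes back to de~Finetti
\cite{DeFinetti69}, and it is a geometric one: the laws that extend to
a given length form the convex hull of finitely many urn laws (see
also \cite{Diaconis77} and \cite{Crisma82}). It has since been treated
as a discrete moment problem in \cite{LST07}, and on general state
spaces in \cite{KY19}.

The same question arises under weaker symmetries. In partial
exchangeability \cite{DeFinetti38} the variables fall into groups and
may be permuted only within them. In Markov exchangeability
\cite{DF80} the probability of a sequence depends only on its first
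value and its transition counts. The two notions are closely related
for recurrent processes \cite{Fortini02}, but finite sequences call
for separate treatments \cite{Zaman84}.

Di Cecco \cite{DiCecco09} gave necessary and sufficient conditions for
the finite extendibility of binary sequences of both kinds. His main
structural result, \cite[Theorem 3.2]{DiCecco09}, concerns the
partially exchangeable case. It states that every product of urn laws
gives a vertex of the polytope of extendible laws, and that changing
one ball in one urn moves along an edge. The proof starts from a
simplex and lengthens one group by one variable at a time. It uses a
recursion to place the new points on edges of the previous polytope,
and a proposition on such points to show that they are vertices. The
statement on edges has to be carried through the induction with the
one on vertices.

We replace this argument by one inequality: for integers $k_i$ and
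$a_i$, and $b_i\in\{a_i,a_i+1\}$,
\[
\sum_i (k_i-a_i)(k_i-b_i)\ \geq\ 0 .
\]
If $k_i$ is the number of ones in the $i$--th urn, the left hand side
is an affine function of the law of the first two draws from each urn.
It therefore defines a face, which is the required vertex or edge. The
argument applies whenever no group of size one is lengthened, and we
show that this is exactly the range in which the original statement is
true.

The ingredients are classical. Lifting points to a paraboloid is the
standard construction of Delaunay cells \cite{ES86}. The inequality
$(k-a)(k-a-1)\geq0$ underlies Yamada's variance bound \cite{Yamada61}
and is the quadratic case of the moment conditions in
\cite[Theorem 1.16]{LST07}. The closest earlier argument is that of
Friesecke and V\"ogler \cite[Theorem 2.1]{FV18}, who found the vertices
for a single group and two observed variables from the strict
concavity of a quadratic function (see \cite{CFV23} for more
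variables). One could also pass from one group to several through
tensor products of polytopes, using
\cite[Proposition 3.4 and Example 3.7]{BCG13}. Adding one quadratic
term for each group makes that theory unnecessary, and treats vertices
and edges together. None of our proofs relies on a result of the
papers just cited.

Section \ref{sec: setting} contains two elementary facts about convex
hulls. Section \ref{sec: partial} proves the criterion and the theorem
on vertices and edges for partially exchangeable sequences. Section
\ref{sec: markov}, which is independent of Section \ref{sec: partial},
proves the criterion for Markov exchangeable sequences. We consider
only extensions of finite length.

\section{\large A general setting}\label{sec: setting}

Let $T$ be a statistic on a finite set of sequences, and call a law
invariant if it is constant on each level set of $T$. Write $h_t$ for
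the uniform law on the nonempty level set $\{T=t\}$. Every mixture of
the $h_t$ is invariant, and every invariant law $Q$ is such a mixture,
since $Q=\sum_t Q(T=t)\,h_t$.

Fix now a short size and a long size, each with its own statistic. A
short invariant law is extendible if it is the law of the initial
segment under some long invariant law. Fix also a list of events that
concern the initial segment only, and let $w(P)$ be the vector of their
probabilities under $P$.

\begin{prop}\label{prop: hull}
Suppose that the initial segment of a long invariant law is invariant,
and that a short invariant law $P$ is determined by $w(P)$. Then $P$ is
extendible if and only if $w(P)\in\conv\{w(h_t)\}$, where $t$ ranges
over the values of the long statistic.
\end{prop}
\begin{proof}
If $Q$ extends $P$, then $w(P)=\sum_t Q(T=t)\,w(h_t)$. Conversely, let
$w(P)$ be a convex combination $\sum_t c_t\,w(h_t)$. Under
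$\sum_t c_th_t$ the initial segment is invariant and has the vector
$w(P)$, so its law is $P$.
\end{proof}

The second fact is the usual way of exhibiting a face. If an affine
function $L$ is nonnegative on a finite set $V$, then
\begin{equation}\label{eq: face}
\{x\in\conv V : L(x)=0\}=\conv\{v\in V : L(v)=0\}
\end{equation}
is a face of $\conv V$. The equality holds because an average of
nonnegative numbers is zero only if all those with positive weight are
zero.

\section{\large Partially exchangeable binary sequences}\label{sec: partial}

Let $n=(n_1,\ldots,n_g)$ be a vector of positive integers. Inequalities
between vectors are meant coordinatewise, and $e_i$ is the $i$--th unit
vector. Binary variables $X_{i,j}$, $1\leq i\leq g$, $1\leq j\leq n_i$,
are partially exchangeable in the sense of de~Finetti, or $n$--DFPE, if
their joint law is unchanged by permutations within the groups. This is
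invariance with respect to the vector of sums $S_i=\sum_jX_{i,j}$, and
it clearly passes to initial segments of the groups.

As in \cite{DeFinetti38,DiCecco09} we use the parameters
\[
w(l)=E\Big[\prod_{i=1}^g X_{i,1}\cdots X_{i,l_i}\Big],
\qquad 0\leq l\leq n .
\]
They determine the law. Indeed, the indicator of a given outcome is a
product of factors $X_{i,j}$ and $1-X_{i,j}$, and after expansion the
mean of each monomial is one of the $w(l)$, by symmetry.

\subsection{\textmd{Extendibility}}

Fix $r\geq n$, and call an $n$--DFPE law $r$--extendible if it is the
law of the initial segment of an $r$--DFPE sequence. The sums of the
longer sequence range over the grid
$G_r=\{k\in\mathbb{Z}^g:0\leq k\leq r\}$. Under $h_k$ the groups are
independent, and the $i$--th is drawn without replacement from an urn
with $k_i$ ones and $r_i-k_i$ zeros. Hence $\lambda_k=w(h_k)$ has
coordinates
\begin{equation}\label{eq: lambda}
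\lambda_k(l)=\prod_{i=1}^g\frac{(k_i)_{l_i}}{(r_i)_{l_i}},
\qquad 0\leq l\leq n,
\end{equation}
where $(s)_j=s(s-1)\cdots(s-j+1)$ and $(s)_0=1$. Put
$\Lambda_r^{(n)}=\conv\{\lambda_k:k\in G_r\}$. Proposition
\ref{prop: hull} gives the criterion.

\begin{thm}\label{thm: criterion}
An $n$--DFPE binary law is $r$--extendible if and only if its vector
$w$ belongs to $\Lambda_r^{(n)}$.
\end{thm}

Equivalently, no hyperplane strictly separates $w$ from the points
$\lambda_k$, which is what the linear program of \cite{DiCecco09}
tests. We come to the main theorem.

\begin{thm}\label{thm: main}
Let $r\geq n$, and suppose that $r_i=1$ whenever $n_i=1$.\\
\textbf{a$)$} The points $\lambda_k$, $k\in G_r$, are distinct, and they
are the vertices of $\Lambda_r^{(n)}$.\\
\textbf{b$)$} If $a$ and $a+e_j$ belong to $G_r$, then $\lambda_a$ and
$\lambda_{a+e_j}$ are the endpoints of an edge of $\Lambda_r^{(n)}$.
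\end{thm}
\begin{proof}
By \eqref{eq: lambda},
\[
k_i=r_i\,\lambda_k(e_i),\qquad
k_i^2=k_i+r_i(r_i-1)\,\lambda_k(2e_i),
\]
where the last term is omitted if $n_i=1$, since then
$k_i\in\{0,1\}$. Thus $k_i$ and $k_i^2$ are linear functions of
$\lambda_k$, and in particular the $\lambda_k$ are distinct.

Take $a,b\in G_r$ with $b=a$ or $b=a+e_j$. By the above there is an
affine function $L$ such that
\begin{equation}\label{eq: quadratic}
L(\lambda_k)=\sum_{i=1}^g(k_i-a_i)(k_i-b_i)\qquad\text{for all }k\in G_r .
\end{equation}
No integer lies strictly between $a_i$ and $b_i$. So every term is
nonnegative, and the sum is zero exactly when $k=a$ or $k=b$. By
\eqref{eq: face}, $\conv\{\lambda_a,\lambda_b\}$ is a face. The choice
$b=a$ gives a), as a convex hull has no vertices outside its generating
set, and the choice $b=a+e_j$ gives b).
\end{proof}

In \cite{DiCecco09} part b) is worded in terms of the pairs of points
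that occur in the recursion of Theorem 3.1 there. These are the points
of $\Lambda_{r-e_j}^{(n)}$ with indices $k-e_j$ and $k$, so that
wording is our b) with $r-e_j$ in place of $r$.

\subsection{\textmd{Groups of size one}}

The hypothesis of Theorem \ref{thm: main} holds for every $r$ when all
the $n_i$ are at least 2. It does not appear in \cite{DiCecco09}, but
it cannot be dropped.

\begin{exm}
For $n=(1,1)$ and $r=(2,1)$ we have
$\lambda_k=(1,\,k_1/2,\,k_2,\,k_1k_2/2)$. Then $\lambda_{(1,0)}$ is the
midpoint of $\lambda_{(0,0)}$ and $\lambda_{(2,0)}$, and is not a vertex.
\end{exm}

This is the only kind of failure. For arbitrary $r\geq n$, call
$k\in G_r$ admissible if $k_i\in\{0,r_i\}$ whenever $n_i=1$. Let
$r'_i=1$ if $n_i=1$, and $r'_i=r_i$ otherwise.

\begin{prop}\label{prop: one}
For every $r\geq n$ we have $\Lambda_r^{(n)}=\Lambda_{r'}^{(n)}$. The
point $\lambda_k$ is a vertex if and only if $k$ is admissible. The
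points $\lambda_k$ and $\lambda_{k+e_j}$ are the endpoints of an edge if
and only if both $k$ and $k+e_j$ are admissible.
\end{prop}
\begin{proof}
If $n_i=1$, then \eqref{eq: lambda} is a nonconstant affine function of
$k_i/r_i$. For $0<k_i<r_i$, therefore, $\lambda_k$ lies strictly between
the points obtained by replacing $k_i$ with $0$ and with $r_i$, and it
is not a vertex. Applying this to each such $i$ in turn shows that the
admissible points generate $\Lambda_r^{(n)}$. On replacing $k_i$ by
$k_i/r_i$ for these $i$, they become exactly the generators of
$\Lambda_{r'}^{(n)}$, and admissible neighbours in $G_r$ become
neighbours in $G_{r'}$. Theorem \ref{thm: main} for $r'$ completes the
proof.
\end{proof}

Consequently both a) and b) are false as soon as $n_i=1<r_i$ for some
$i$, and Theorem \ref{thm: main} covers every case in which they hold.

\section{\large Markov exchangeability}\label{sec: markov}

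Theorems \ref{thm: inversion} and \ref{thm: prefix} below are proved in
the appendices.

For a binary word of length $n\geq2$, let $n_{i,j}$ be the number of
times that $i$ is immediately followed by $j$. A law is Markov
exchangeable, or $n$--ME, if it is invariant with respect to the first
letter and these four counts. It is $r$--extendible, $r\geq n$, if it is
the law of the first $n$ letters of an $r$--ME sequence. The first
letter is part of the statistic, so a law is $r$--extendible exactly
when each of its conditional laws given $X_1$ is. Interchanging the
letters if necessary, we assume from now on that $X_1=0$.

\subsection{\textmd{Runs}}

Instead of Whittle's formula \cite{Whittle55}, on which
\cite{DiCecco09} relies, we use the classical decomposition of a binary
word into runs, that is, maximal blocks of equal letters (see
\cite{WW40}). If a word starting with 0 has $m$ runs, $n_{0,0}=a$ and
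$n_{1,1}=b$, then
\[
n=a+b+m,\qquad n_{0,1}=\lfloor m/2\rfloor,\qquad
n_{1,0}=\lceil m/2\rceil-1,
\]
and its last letter is 0 for odd $m$ and 1 for even $m$. For fixed $n$
the level sets, which we call classes, are thus labelled by $(a,b)$.
The case $m=1$ gives $(n-1,0)$, and the case $m\geq2$ gives every pair
of nonnegative integers with $a+b\leq n-2$. Call $\mathcal{L}_n$ the
set of all these labels. It has $1+\binom n2$ elements, which is
\cite[Theorem 4.2]{DiCecco09}.

Two words in the same class end with the same letter, so they remain in
a common class when the same suffix is appended. Summing over suffixes
shows that the initial segments of an ME sequence are ME. For $m\geq2$
and $a+b+m\leq n$ we may therefore write $p_m(a,b)$ for the probability
of starting with any given word that has $m$ runs and label $(a,b)$.
The parameters, taken from \cite{DiCecco09}, are
\[
w(a,b)=p_2(a,b),\qquad a+b\leq n-2,
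\]
the probabilities of starting with $a+1$ zeros followed by $b+1$ ones.
(We omit the probability $1-\sum_a w(a,0)$ of the word with no ones,
which is kept there as a further coordinate.) Let $\Delta_0$ and
$\Delta_1$ be the forward differences in $a$ and in $b$. The next
statement is \cite[Theorem 4.4]{DiCecco09}.

\begin{thm}\label{thm: inversion}
For an $n$--ME law with $X_1=0$, $m\geq2$ and $a+b+m\leq n$,
\[
p_m(a,b)=(-\Delta_0)^{\lfloor m/2\rfloor-1}
(-\Delta_1)^{\lceil m/2\rceil-1}\,w(a,b).
\]
In particular $w$ determines the law.
\end{thm}

\subsection{\textmd{Extendibility}}

Let $c(s,t)$ be the number of $t$--tuples of nonnegative integers with
sum $s$. Thus $c(s,t)=\binom{s+t-1}{t-1}$ for $s\geq0$ and $t\geq1$,
$c(0,0)=1$, and $c(s,t)=0$ for all other integers $s,t$. Words of
length $r$ with label $(A,B)\in\mathcal{L}_r$ have
\[
u=\lceil (r-A-B)/2\rceil\ \text{ runs of zeros},\qquad
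v=\lfloor (r-A-B)/2\rfloor\ \text{ runs of ones}.
\]

\begin{thm}\label{thm: prefix}
Let $x$ be a word of length $k\leq r$ starting with $0$, with transition
counts $k_{i,j}$. Under the uniform law on the class
$(A,B)\in\mathcal{L}_r$, the probability of starting with $x$ is
\[
\frac{c(A-k_{0,0},\,u-k_{0,1})\;c(B-k_{1,1},\,v-k_{1,0})}{c(A,u)\;c(B,v)} .
\]
\end{thm}

Averaging over the classes gives the law of every initial segment of an
$r$--ME sequence, which \cite[Theorem 4.3]{DiCecco09} expresses with
falling factorials. For the words that define $w$ we have $k_{0,1}=1$
and $k_{1,0}=0$, so the class $(A,B)$ is represented by the point
\[
\gamma_{A,B}(a,b)=\frac{c(A-a,\,u-1)\;c(B-b,\,v)}{c(A,u)\;c(B,v)},
\qquad a+b\leq n-2 .
\]
Both hypotheses of Proposition \ref{prop: hull} have been checked, and
we obtain the second criterion.

\begin{thm}\label{thm: markov}
For $r\geq n\geq2$, an $n$--ME binary law with $X_1=0$ is
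$r$--extendible if and only if its vector $w$ belongs to
$\Gamma_r^{(n)}=\conv\{\gamma_{A,B}:(A,B)\in\mathcal{L}_r\}$.
\end{thm}

As observed in \cite{DiCecco09}, the analogue of Theorem
\ref{thm: main}~a) fails here. The words $000$, $001$, $010$, $011$
begin the words $000\cdots0$, $001\cdots1$, $0101\cdots$, $011\cdots1$
of length $r$, each of which is alone in its class. So
$\Gamma_r^{(3)}$ is the same tetrahedron for all $r\geq3$, although it
is generated by $1+\binom r2$ classes.

\section{\large Concluding remarks}

The proof of Theorem \ref{thm: main} uses only the first two moments
within each group, and it does not depend on the variables being
binary. Let them take values in any finite set, with all $n_i\geq2$.
Let $k_{i,s}$ be the number of balls of colour $s$ in the $i$--th urn,
and represent $h_k$ by the law of its initial segment. Then
\[
k_{i,s}=r_i\,h_k(X_{i,1}=s),\qquad
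k_{i,s}(k_{i,s}-1)=r_i(r_i-1)\,h_k(X_{i,1}=X_{i,2}=s).
\]
Let $b$ be equal to $a$, or obtained from it by recolouring one ball.
The sum \eqref{eq: quadratic}, now taken over all pairs $(i,s)$, is
again a nonnegative affine function of that law. Since the sizes of the
urns are fixed, it vanishes only at $k=a$ and $k=b$. So every choice of
urns gives a vertex, and every recolouring of one ball gives an edge.

We have not determined the facets of $\Lambda_r^{(n)}$, nor which of the
points $\gamma_{A,B}$ are vertices of $\Gamma_r^{(n)}$. The two criteria
do not require either.

\section*{\large Appendix A. Proof of Theorem \ref{thm: inversion}}

This is the recursion of \cite[Appendix B]{DiCecco09}, indexed by the
number of runs. The letter that follows a word either prolongs its last
run or opens a new one. Hence, for $m\geq2$ and $a+b+m<n$,
\[
p_m(a,b)=p_{m+1}(a,b)+
\begin{cases}
p_m(a,b+1)&\text{if $m$ is even},\\
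p_m(a+1,b)&\text{if $m$ is odd}.
\end{cases}
\]
So $p_{m+1}=-\Delta_1p_m$ for even $m$ and $p_{m+1}=-\Delta_0p_m$ for odd
$m$. As $p_2=w$ and the two differences commute, the formula follows.
It gives the probability of every word of length $n$ starting with 0
except $00\cdots0$, which has the remaining mass. \hfill$\Box$

\section*{\large Appendix B. Proof of Theorem \ref{thm: prefix}}

Prescribe the first letter of a word, and numbers $u'$ and $v'$ of runs
of zeros and of ones, not both zero. Suppose that the first letter has
as many runs as the other, or one more. The word is then specified by
the lengths of its runs, each diminished by one. These numbers add up
to $n_{0,0}$ over the runs of zeros and to $n_{1,1}$ over the runs of
ones. So exactly
\begin{equation}\label{eq: count}
c(A',u')\,c(B',v')
\end{equation}
such words have $n_{0,0}=A'$ and $n_{1,1}=B'$. In particular the class
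$(A,B)$ has $c(A,u)\,c(B,v)$ elements.

As in \cite[Appendix C]{DiCecco09}, cut a word $y$ that starts with $x$
at position $k$. Its tail $(y_k,\ldots,y_r)$ starts with $x_k$, and
exactly $k_{0,1}$ runs of zeros and $k_{1,0}$ runs of ones end before
position $k$. Thus $y$ is in the class $(A,B)$ if and only if its tail
has
\[
A'=A-k_{0,0},\quad B'=B-k_{1,1},\quad u'=u-k_{0,1},\quad v'=v-k_{1,0}.
\]
These four numbers have sum $r-k+1>0$. If one of them is negative, or
if $u'=v'=0$, there is no such tail and \eqref{eq: count} is zero.
Otherwise, note that $u-v\in\{0,1\}$ and $k_{0,1}-k_{1,0}=x_k$. Hence
$u'-v'\in\{0,1\}$ if $x_k=0$, and $v'-u'\in\{0,1\}$ if $x_k=1$, so
\eqref{eq: count} counts the tails. Dividing by the size of the class
gives the result. \hfill$\Box$

\end{document}
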